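# A Short Proof of the Bound for Coordination-Free Double Greedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-monotone submodular objectives are common in machine learning. When such an objective $F$ is non-negative, randomized double greedy attains half of the optimal value $F^*$ in expectation. Pan, Jegelka, Gonzalez, Bradley and Jordan showed that parallel threads running this algorithm without coordination still attain $\frac12F^*-\frac14\sum_iE[\rho_i]$, where $\rho_i$ is the error that stale reads cause in the $i$th pair of marginal gains. We give a simpler proof of this theorem, with the same hypotheses and constants. Let $W$ be the expected sum of the denominators of the acceptance probabilities. The expected gap to the optimum is at most $W/4$, however stale the reads are. The expected value of the output is at least $W/4-\frac12\sum_iE[\rho_i]$. Each bound takes a few lines, and eliminating $W$ gives the theorem.

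## 1 Introduction

Graph cuts, coverage with costs and many measures of diversity are submodular but not monotone. For non-negative submodular objectives, the double greedy algorithm of Buchbinder et al. [2] achieves approximation factor $1/2$, and no larger constant is possible with polynomially many value queries [3]. The algorithm decides one element at a time, and each decision depends on all the earlier ones.

Pan et al. [1] introduced a coordination-free version, CF-2g, in which a thread acts on whichever decisions it can currently see. Their main theorem [1, Theorem 6.1] bounds the resulting loss. Its proof follows a sequence of sets that leads from an optimal solution to the output. At each step it balances the loss along this sequence against the progress of the algorithm and the error from stale reads. The balance is checked in six cases, according to the signs of the true and the stale gains.

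We show that the loss and the progress can be bounded separately, each in terms of a number that the thread has already computed. Our contributions are:

1. We give a self-contained proof of the full theorem, for every non-negative submodular function on a finite ground set. It applies submodularity once and has no enumeration of sign patterns.
2. We obtain an upper bound on $F^*$, valid in expectation, that involves only the value of the output and quantities observed by the threads.
3. We note that only the error in the option actually taken needs to be charged.

Section 2 fixes notation and Section 3 describes CF-2g. Section 4 proves the theorem, and Section 5 compares the proof with earlier ones.

## 2 Submodular Maximization

Let $V$ be a set of $N$ elements. A function $F:2^V\to\mathbb R$ is *submodular* if
$$F(X\cup e)-F(X)\ \ge\ F(Y\cup e)-F(Y)\qquad\text{whenever } X\subseteq Y\subseteq V\setminus e .$$
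We write $F^*=\max_{X\subseteq V}F(X)$ and $[x]_+=\max\{x,0\}$.

Double greedy keeps a lower set, initially $\emptyset$, and an upper set, initially $V$. Each element is either *accepted*, and added to the lower set, or *rejected*, and removed from the upper set. The two options are chosen with probabilities proportional to the positive parts of their gains. Once every element is decided, the two sets coincide.

## 3 CF-2g: Double Greedy without Coordination

In CF-2g the two sets are kept in shared memory and read without locks. With one thread, it is the serial algorithm of [2].

> **Algorithm 1: CF-2g** [1]
>
> Initialize shared sets $\hat A=\emptyset$ and $\hat B=V$. While unclaimed elements remain, each thread repeats:
>
> 1. Claim an element $e$, and read $\hat A_e\leftarrow\hat A$ and $\hat B_e\leftarrow\hat B$.
> 2. Compute $a=F(\hat A_e\cup e)-F(\hat A_e)$ and $b=F(\hat B_e\setminus e)-F(\hat B_e)$.
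> 3. Set $s=[a]_++[b]_+$ and $p=[a]_+/s$. (If $s=0$, any $p\in[0,1]$ may be used.)
> 4. Draw $u\sim\mathrm{Unif}(0,1)$.
> 5. If $u<p$, add $e$ to $\hat A$. Otherwise remove $e$ from $\hat B$.
>
> When every element has been processed, return $A_{CF}=\hat A$.

**Ordering.** Following [1], number the elements $e_1,\dots,e_N$ by the time of their draws. Simultaneous draws are ordered without regard to their values. Let $\hat A_i,\hat B_i,a_i,b_i,s_i,p_i$ be the quantities computed for $e_i$, and put $q_i=1-p_i$. The gains $a_i$ and $b_i$ are called $\Delta_+^{\max}$ and $\Delta_-^{\max}$ in [1]. Whether or not $s_i=0$, line 3 gives
$$[a_i]_+=p_is_i,\qquad [b_i]_+=q_is_i. \tag{1}$$

Let $A^i$ consist of the accepted elements among $e_1,\dots,e_i$, and let $B^i=A^i\cup\{e_{i+1},\dots,e_N\}$. Thus $A^0=\emptyset$, $B^0=V$ and $A^N=B^N=A_{CF}$. A thread that saw all earlier decisions would compute
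$$\Delta_+(i)=F(A^{i-1}\cup e_i)-F(A^{i-1}),\qquad \Delta_-(i)=F(B^{i-1}\setminus e_i)-F(B^{i-1}).$$
The error due to stale reads is
$$\rho_i=\max\{a_i-\Delta_+(i),\ b_i-\Delta_-(i)\}.$$

**Randomness.** As usual, each draw is uniform given everything that precedes it. The schedule is otherwise arbitrary and may depend on earlier draws. Let $E_i$ denote expectation given the execution up to the $i$th draw, excluding the value drawn. A decision is determined as soon as its draw is made, even if its write is still pending. This conditioning therefore fixes $e_i$, $A^{i-1}$, $B^{i-1}$, $a_i$, $b_i$, $p_i$ and $\rho_i$, and under it $e_i$ is accepted with probability $p_i$.

The following lemma is our only use of submodularity.

**Lemma 3.1.** *Let $F$ be submodular. For every $i$ and every $X$ with $A^{i-1}\subseteq X\subseteq B^{i-1}$,*
$$a_i\ \ge\ F(X\cup e_i)-F(X\setminus e_i)\ \ge\ -b_i .$$
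*In particular, $a_i+b_i\ge0$.*

*Proof.* A thread reads before its draw and writes after it. Hence every write seen by the thread of $e_i$ belongs to an earlier element, so $\hat A_i\subseteq A^{i-1}$ and $B^{i-1}\subseteq\hat B_i$. Since $e_i\in B^{i-1}\setminus A^{i-1}$, we get
$$\hat A_i\ \subseteq\ X\setminus e_i\ \subseteq\ \hat B_i\setminus e_i .$$
The three terms in the statement are the marginal gains of $e_i$ at these three sets. ∎

## 4 Proof of the Approximation Bound

Define
$$W=\sum_{i=1}^N E[s_i].$$
We show that the output is close to optimal when $W$ is small, and that it has large value when $W$ is large compared with the errors. The first statement does not involve the errors, and the second does not involve the optimum.

**Lemma 4.1.** *For submodular $F$, we have $F^*-E[F(A_{CF})]\le W/4$.*

*Proof.* Let $M_i=\max\{F(X):A^i\subseteq X\subseteq B^i\}$ be the best value still available after $i$ decisions. Then $M_0=F^*$ and $M_N=F(A_{CF})$.

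Before the $i$th draw, choose a set $X$ attaining $M_{i-1}$. Acceptance leaves $X\cup e_i$ available and rejection leaves $X\setminus e_i$ available, so
$$E_i[M_i]\ \ge\ p_iF(X\cup e_i)+q_iF(X\setminus e_i).$$
One of these two sets is $X$ itself. Hence Lemma 3.1 and (1) give
$$M_{i-1}-E_i[M_i]\ \le\ \max\{q_ia_i,\ p_ib_i\}\ \le\ p_iq_is_i\ \le\ s_i/4 .$$
Take expectations and sum over $i$. ∎

**Lemma 4.2.** *For submodular $F$, we have $2E[F(A_{CF})]\ge F(\emptyset)+F(V)+W/2-\sum_iE[\rho_i]$.*

*Proof.* Let $G_i=F(A^i)+F(B^i)$, so that $G_0=F(\emptyset)+F(V)$ and $G_N=2F(A_{CF})$.

Since $a_i+b_i\ge0$, if one of $a_i,b_i$ is negative then the other is positive, and the negative option has probability zero. Thus $p_ia_i+q_ib_i=p_i[a_i]_++q_i[b_i]_+$. By (1),
$$
\begin{aligned}
E_i[G_i-G_{i-1}]&=p_i\Delta_+(i)+q_i\Delta_-(i)\\
&\ge p_ia_i+q_ib_i-\rho_i\ =\ (p_i^2+q_i^2)s_i-\rho_i\ \ge\ s_i/2-\rho_i .
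\end{aligned}\tag{2}
$$
Take expectations and sum over $i$. ∎

The main theorem follows by eliminating $W$.

**Theorem 4.3** (Pan et al. [1, Theorem 6.1]). *For every non-negative submodular function $F$ on $V$, the output of CF-2g satisfies*
$$E[F(A_{CF})]\ \ge\ \frac12F^*-\frac14\sum_{i=1}^NE[\rho_i].$$

*Proof.* By Lemmas 4.1 and 4.2, and because $F(\emptyset)+F(V)\ge0$,
$$F^*-E[F(A_{CF})]\ \le\ \frac W4\ \le\ E[F(A_{CF})]+\frac12\sum_{i=1}^NE[\rho_i].$$
Rearranging gives the claim. ∎

### 4.1 Consequences of the two lemmas

**The serial algorithm.** With one thread every $\rho_i$ is zero, and we recover the factor $1/2$ of [2] for non-negative submodular $F$.

**An observable bound.** The errors $\rho_i$ depend on gains that the threads do not compute, whereas every $s_i$ is computed in line 3. By Lemma 4.1, for any submodular $F$ the quantity
$$F(A_{CF})+\frac14\sum_i s_i$$
has expectation at least $F^*$. Recording it takes one running sum per thread and one final evaluation of $F$. The bound concerns the expectation and is not asserted for individual runs.

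**Only the chosen option is charged.** Let $\varepsilon_i=a_i-\Delta_+(i)$ if $e_i$ is accepted, and $\varepsilon_i=b_i-\Delta_-(i)$ if it is rejected. Then $\varepsilon_i\le\rho_i$. The first inequality in (2) becomes an equality when $\rho_i$ is replaced by $E_i[\varepsilon_i]$. Keeping the term $F(\emptyset)+F(V)$ as well, we obtain for every submodular $F$
$$E[F(A_{CF})]\ \ge\ \frac12F^*+\frac{F(\emptyset)+F(V)}4-\frac14\sum_{i=1}^NE[\varepsilon_i]. \tag{3}$$

### 4.2 Example: max graph cut

Let $F$ be the cut function of an undirected graph with non-negative weights and no loops. Write $w(e,X)$ for the total weight between a vertex $e$ and a set $X$. The marginal gain of $e$ at a set $X\not\ni e$ is $w(e,V)-2w(e,X)$, so
$$a_i-\Delta_+(i)=2w(e_i,A^{i-1}\setminus\hat A_i),\qquad b_i-\Delta_-(i)=2w(e_i,\hat B_i\setminus B^{i-1}).$$

Call an edge *missed* if the thread of its later endpoint did not see the write for its earlier endpoint. Let $U$ be the total weight of the missed edges that the output leaves uncut. Then $\sum_i\varepsilon_i=2U$, and (3) gives
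$$E[F(A_{CF})]\ \ge\ \tfrac12F^*-\tfrac12E[U].$$
The corresponding estimate in [1, Appendix C.1] charges every missed edge, whether or not it is cut.

## 5 Related Work

**The original analysis.** The algorithm, the ordering, the inclusions in the proof of Lemma 3.1 and the statement of Theorem 4.3 are due to Pan et al. [1]. Theirs is the only earlier proof of this theorem that we know. Adapting [2], they fix an optimal set $OPT$, define $O^i=(OPT\cup A^i)\cap B^i$, and prove
$$E[F(O^{i-1})-F(O^i)]\ \le\ \tfrac12E[G_i-G_{i-1}+\rho_i]. \tag{4}$$
Of their six cases, two are computed, two are treated by analogy, and two are excluded by a lemma from [2]. In the principal case, three rational expressions are combined and a square is completed, with $\rho_i$ carried through the calculation.

Our proof needs neither (4) nor the sequence $O^i$. Identity (1) covers all signs at once, apart from the remark that a negative option is never taken. The error enters a single inequality, and the remaining algebra is $pq\le\frac14$ and $p^2+q^2\ge\frac12$ for $p+q=1$. Pan et al. also prove that a second algorithm, CC-2g, is equivalent to the serial one. We do not revisit that separate result.

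**Double greedy with exact gains.** We take two ideas from Buchbinder et al. [2]. One is the progress measure $F(A^i)+F(B^i)$. The other is to repair a comparison set in one coordinate after each decision, which Lemma 4.1 does for the best set still available. Their proof establishes (4) with $\rho_i=0$ by a case distinction on signs. The recent weighted version of Hajiaghayi [8, Lemma 3.1] uses the same kind of step-by-step comparison.

Ene and Nguyen [7, Section 3] replace the three sequences of sets by line segments in the multilinear extension, and report that Quinn and Aggarwal found the resulting inequality independently. Their calculation is the closest to ours: it expresses progress and loss through $p^2+q^2$ and $pq$ times a sum of gains, plus correction terms. They apply it to product distributions and subtract one expression from the other. We use the clipped stale gains, for which (1) is exact, and bound the two expressions separately.

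**Double greedy with inexact gains.** Roughgarden and Wang [4] reduce the online problem to a two-action game that balances progress against loss. Zhou et al. [5] use a related per-element loss with estimated gains in a bandit setting. Bhawalkar et al. [6] show that a value oracle with uniform additive error $\epsilon$ costs double greedy $O(N\epsilon)$. These works use different error models from Theorem 4.3, where the errors are one-sided, random and dependent on the execution.

## 6 Conclusion

For non-negative submodular objectives, the guarantee for CF-2g follows from two separate bounds in terms of $W$. A decision with denominator $s$ lowers the best available value by at most $s/4$ in expectation. It raises the average value of the lower and upper sets by at least $s/4-\rho/2$ in expectation. Only the second estimate carries an error term for stale reads, and this term accounts for the whole additive loss in the theorem.
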